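# Thermodynamic and information-theoretic entropies from a single random variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weilenmann, Kraemer, Faist and Renner showed that finite-dimensional quantum states ordered by majorization satisfy the axioms of Lieb and Yngvason. Up to an affine change of scale, the resulting entropies are the von Neumann entropy on flat states and the min- and max-entropy on general states. For states block diagonal in energy, thermo-majorization gives the corresponding free energies. This Letter proves both results by one short, self-contained argument. Each state is replaced by a positive random variable. Composition becomes multiplication, equilibrium states become constants, and the two non-equilibrium entropies become the logarithms of the minimum and of the mean.

---

Thermodynamics assigns an entropy to a state by asking which processes lead to it and which lead away from it. Information theory computes an entropy from a probability distribution. Weilenmann, Kraemer, Faist and Renner [1] proved that the first procedure, as axiomatised by Lieb and Yngvason [2, 3], reproduces the second when it is applied to quantum states ordered by majorization.

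Their proof works with sorted spectra. Compatibility with composition is shown by regrouping partial sums of products of eigenvalues, and stability by dominated convergence. Existence and uniqueness of the entropy come from Lieb and Yngvason's theorem. Each non-equilibrium entropy needs a pair of integral estimates, and these are repeated for a heat bath. The later account [4] refers back to this proof, and I know of no other complete one.

Parts of the argument can be shortened with known tools. The exact work cost and work yield of a state, which underlie the two non-equilibrium entropies, have been obtained from Lorenz curves [5, 6] and from a linear program [7]; see also [8]. Compatibility with composition follows from the description of the order by stochastic matrices [9, 10]. That shortcut, however, rests on the theorem that such matrices exist.

In this Letter, the sorting is removed at the start. A state with eigenvalues $p_i$ is replaced by the random variable that equals $1/p_i$ with probability $p_i$. One elementary inequality translates the order into this language. The axioms, the uniqueness of the entropy and the three entropy formulas then take a few lines each, with or without a reservoir. Neither stochastic matrices nor Lieb and Yngvason's theorem are needed.

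The tools are classical. The translation (Lemma 3) is a criterion of Hardy, Littlewood and Pólya [11], given in weighted form in [10] (see [7, Theorem 2]). Its proof by convex duality is also standard [12]. Treating likelihood ratios as random variables is customary in the comparison of statistical experiments [9], which Mu, Pomatto, Strack and Tamuz have recast as stochastic dominance [13]. The averaging identity behind Lemma 4(a) appears, for instance, in [14, Eq. (32)]. The contribution here is the observation that this change of variables reduces the whole result of [1], including scaling by real factors, to arithmetic.

I first recall the framework and the model, and then state the two results. Appendix A lists the axioms, and Appendices B and C contain the proofs.

*The Axiomatic Framework.*—Lieb and Yngvason write $X\prec Y$ if the state $Y$ can be reached adiabatically from $X$. If the converse also holds one writes $X\sim Y$, and if it fails, $X\prec\prec Y$. Any two states have a composition $(X,Y)$. States in the equilibrium set $\Gamma$ also have scaled copies $\lambda X$.

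Fix reference states $X_0\prec\prec X_1$ in $\Gamma$. The quantities studied in [1] are

$$
\begin{aligned}
\tilde S_-(X)&=\sup\{\lambda\in\mathbb R:\ ((1-\lambda)X_0,\lambda X_1)\prec X\},\\
\tilde S_+(X)&=\inf\{\lambda\in\mathbb R:\ X\prec((1-\lambda)X_0,\lambda X_1)\}.
\end{aligned}\tag{1}
$$

A term with a negative coefficient is understood to stand on the other side of $\prec$, with the opposite sign. On $\Gamma$ the two quantities will be shown to agree. Their common value is the thermodynamic entropy $S$.

*Entropy Measures and Free Energies.*—All systems have finite dimension, taken to be at least two so that reference states exist. With $\log$ in base two, the von Neumann, min- and max-entropy are

$$
H(\rho)=-\operatorname{tr}\rho\log\rho,\qquad H_{\min}(\rho)=-\log\|\rho\|_\infty,\qquad H_{\max}(\rho)=\log\operatorname{rank}\rho .
$$

Given a Hamiltonian $\hat H$ and an inverse temperature $\beta>0$, let $\tau=e^{-\beta\hat H}/Z_\tau$ be the thermal state and $\Pi_\rho$ the projector onto the support of $\rho$. The Helmholtz free energy and its single-shot versions [5] are

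$$
\begin{aligned}
F(\rho)&=\operatorname{tr}\rho\hat H+\beta^{-1}\operatorname{tr}\rho\ln\rho,\\
F_{\max}(\rho)&=-\beta^{-1}\ln Z_\tau+\beta^{-1}\ln\min\{\nu:\rho\le\nu\tau\},\\
F_{\min}(\rho)&=-\beta^{-1}\ln Z_\tau-\beta^{-1}\ln\operatorname{tr}\Pi_\rho\tau .
\end{aligned}\tag{2}
$$

*States and Order Relation in the Microscopic Model.*—The models of [1] share one description. A system has finitely many levels with weights $g_i>0$, and a state $X$ assigns probabilities $p_i$ to them. Its step function $f_X$ on $[0,\infty)$ has steps of width $g_i$ and height $p_i/g_i$, arranged by decreasing height and followed by zero. The order is

$$
X\prec Y\iff L_X(k)\ge L_Y(k)\ \text{ for all }k\ge0,\qquad L_X(k)=\int_0^k f_X(x)\,dx. \tag{3}
$$

If the $p_i$ are the eigenvalues of a density operator and $g_i=1$, this is majorization, $\prec_{\mathrm M}$. If the density operator commutes with $\hat H$, one uses a common eigenbasis and sets $g_i=e^{-\beta E_i}$. This gives thermo-majorization, $\prec_{\mathrm T}$, the order associated with thermal operations [5].

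Composition is the tensor product, with probabilities $p_ip'_j$ and weights $g_ig'_j$. Put

$$
Z_X=\sum_{i:\,p_i>0}g_i .
$$

The state $X$ is an *equilibrium state* if $p_i=g_i/Z_X$ on every occupied level. For $\prec_{\mathrm M}$ these are the flat states. For $\prec_{\mathrm T}$ they are the thermal state and its normalised restrictions to subsets of levels.

As in [1], the scaled copy $\lambda X$ of an equilibrium state has a single step of width $Z_X^\lambda$ and height $Z_X^{-\lambda}$, for any real $\lambda\ge0$. It is represented here by one level of weight $Z_X^\lambda$. For integer $\lambda$ it has the same step function as $\lambda$ copies of $X$.

*Main Results.*—The following are Propositions 1 and 2 of [1], with the validity of the axioms included in the statements.

**Proposition 1.** *Order the states of a finite-dimensional quantum system by $\prec_{\mathrm M}$. Then all the axioms of Appendix A hold, and $S$ is the only entropy function on the flat states, up to an increasing affine map. Moreover,*

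$$
S=aH+b\ \text{ on flat states},\qquad \tilde S_-=aH_{\min}+b,\qquad \tilde S_+=aH_{\max}+b,
$$

*where $a>0$ and $b$ depend only on the reference states. If these have ranks one and two, then $a=1$ and $b=0$.*

**Proposition 2.** *Order the states of a finite-dimensional quantum system that commute with $\hat H$ by $\prec_{\mathrm T}$. Then all the axioms of Appendix A hold, and $S$ is the only entropy function on the equilibrium states, up to an increasing affine map. Moreover,*

$$
S=-aF+b\ \text{ on equilibrium states},\qquad \tilde S_-=-aF_{\max}+b,\qquad \tilde S_+=-aF_{\min}+b,
$$

*where $a>0$ and $b$ depend only on $\beta$ and the reference states.*

Both are proved by means of the *multiplicity* of a state, the random variable

$$
W_X=\frac{g_i}{p_i}\quad\text{with probability }p_i\qquad(p_i>0). \tag{4}
$$

An equilibrium state has constant multiplicity $c$. It precedes $X$ exactly when $c\le\min W_X$, and it follows $X$ exactly when $c\ge\langle W_X\rangle$, where the brackets denote the mean. Table I lists the resulting quantities in the four settings of [1].

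| Setting | Weight $g_i$ | $\langle\ln W\rangle$ | $\ln\min W$ | $\ln\langle W\rangle$ |
|---|---|---|---|---|
| Isolated system | $1$ | $H\ln2$ | $H_{\min}\ln2$ | $H_{\max}\ln2$ |
| Heat bath | $e^{-\beta E_i}$ | $-\beta F$ | $-\beta F_{\max}$ | $-\beta F_{\min}$ |
| Heat and particle reservoir | $e^{-\beta(E_i-\mu N_i)}$ | $-\beta\Omega$ | $-\beta\Omega_{\max}$ | $-\beta\Omega_{\min}$ |
| Angular momentum reservoir | $e^{-\hbar\gamma J_i}$ | $S_{\mathrm J}$ | $\tilde S_{\mathrm J-}$ | $\tilde S_{\mathrm J+}$ |

**Table I.** Up to a common affine map, the last three columns are $S$ (on equilibrium states), $\tilde S_-$ and $\tilde S_+$. With a reservoir, states must be block diagonal in the conserved quantities.

*Discussion.*—For an isolated system in equilibrium, $W$ counts the occupied microstates, and Proposition 1 is Boltzmann's formula $S=\log W$. Out of equilibrium $W$ fluctuates. The inequalities $H_{\min}\le H\le H_{\max}$ then compare its minimum, its geometric mean and its arithmetic mean. In every row of Table I, the gap between $\tilde S_-$ and $\tilde S_+$ closes exactly when $W$ is constant, that is, in equilibrium.

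The weights enter the argument only through their positivity, which is why one proof serves for all reservoirs. As in [1], states with coherence between different values of a quantity exchanged with a reservoir are not covered.

## Appendix A: The axioms of Lieb and Yngvason

The labels follow [1]. Equilibrium states, their scaled copies and compositions of these must satisfy:

- **E1.** $X\sim X$.
- **E2.** If $X\prec Y$ and $Y\prec Y'$, then $X\prec Y'$.
- **E3.** If $X\prec Y$ and $X'\prec Y'$, then $(X,X')\prec(Y,Y')$.
- **E4.** If $X\prec Y$ and $\lambda>0$, then $\lambda X\prec\lambda Y$.
- **E5.** $X\sim(\lambda X,(1-\lambda)X)$ for $0<\lambda<1$.
- **E6.** If $(X,\varepsilon R)\prec(Y,\varepsilon R')$ along a sequence $\varepsilon\to0$, then $X\prec Y$.
- **Comparison Hypothesis.** For $0\le\lambda\le1$, any two states in $(1-\lambda)\Gamma\times\lambda\Gamma$ are comparable.

General states must satisfy:

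- **N1.** For each $X$ there are equilibrium states $X',X''$ of the same system with $X'\prec X\prec X''$.
- **N2.** E1, E2, E3 and E6 hold for all states, with $R,R'$ in equilibrium.

An *entropy function* is a real function $S'$ on compositions of scaled equilibrium states with three properties:

- $S'((X,Y))=S'(X)+S'(Y)$.
- $S'(\lambda X)=\lambda S'(X)$.
- $X\prec Y\iff S'(X)\le S'(Y)$, whenever the scale factors in $X$ and in $Y$ have the same sum.

## Appendix B: Application to the microscopic model

Random variables are positive and take finitely many values. The factors of a product are always independent, and $x_+=\max\{x,0\}$. In Lemmas 3 to 6 the weights $g_i>0$ are arbitrary.

### 1. The model in terms of multiplicities

By (4), $X$ is an equilibrium state exactly when $W_X$ is constant, and

$$
\langle W_X\rangle=Z_X,\qquad W_{(X,Y)}=W_XW_Y,\qquad W_{\lambda X}=Z_X^\lambda\ \text{ for $X$ in equilibrium}. \tag{B1}
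$$

Order random variables by second-order stochastic dominance:

$$
V\prec V'\iff\langle(1-sV)_+\rangle\ge\langle(1-sV')_+\rangle\ \text{ for all }s\ge0. \tag{B2}
$$

**Lemma 3.** *$X\prec Y$ if and only if $W_X\prec W_Y$.*

*Proof.* For $s\ge0$ put

$$
A_X(s)=\langle(1-sW_X)_+\rangle=\sum_i(p_i-sg_i)_+=\int_0^\infty(f_X-s)_+\,dx .
$$

For all $k,s\ge0$,

$$
L_X(k)-sk=\int_0^k(f_X-s)\,dx\le A_X(s).
$$

Since $f_X$ is non-increasing, equality holds for given $k$ at $s=f_X(k)$, and for given $s$ when $k$ is the length of $\{f_X>s\}$. Hence

$$
A_X(s)=\max_{k\ge0}\,[L_X(k)-sk],\qquad L_X(k)=\min_{s\ge0}\,[A_X(s)+sk].
$$

So $L_X\ge L_Y$ everywhere if and only if $A_X\ge A_Y$ everywhere. ∎

**Lemma 4.** *For random variables $U,V,V'$ and a constant $c>0$:*

*(a) $V\prec V'$ implies $UV\prec UV'$.*

*(b) $c\prec V$ if and only if $c\le\min V$.*

*(c) $V\prec c$ if and only if $\langle V\rangle\le c$.*

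*In particular, on constants $\prec$ is the usual order $\le$.*

*Proof.* (a) Replace $s$ by $su$ in (B2) and average over the values $u$ of $U$.

(b) If $c\prec V$, then $s=1/c$ gives $\langle(1-V/c)_+\rangle\le0$, so $V\ge c$. Conversely, $V\ge c$ gives $(1-sc)_+\ge(1-sV)_+$ pointwise.

(c) If $V\prec c$, then a small $s>0$ gives $1-s\langle V\rangle\ge1-sc$. Conversely, $\langle V\rangle\le c$ gives $\langle(1-sV)_+\rangle\ge(1-s\langle V\rangle)_+\ge(1-sc)_+$. ∎

### 2. Proof of Proposition 1

**Lemma 5.** *The order (3) satisfies all the axioms of Appendix A.*

*Proof.* Pass to multiplicities by Lemma 3 and (B1).

First take arbitrary states. E1 and E2 are immediate from (B2). For E3, two uses of Lemma 4(a) give $W_XW_{X'}\prec W_YW_{X'}\prec W_YW_{Y'}$. The hypothesis of E6 is $Z_R^\varepsilon W_X\prec Z_{R'}^\varepsilon W_Y$. For fixed $s$, both sides of (B2) are finite sums continuous in $\varepsilon$, so the limit gives $W_X\prec W_Y$. This also proves N2.

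Equilibrium states are positive constants ordered by $\le$. E4 says that $c\le c'$ implies $c^\lambda\le c'^\lambda$. E5 says that $c=c^\lambda c^{1-\lambda}$. The Comparison Hypothesis says that $\le$ is a total order.

For N1, let $X'$ be concentrated on a level of least weight, and let $X''$ be the equilibrium state occupying all levels. Then $Z_{X'}=\min_ig_i\le\min W_X$ because $p_i\le1$, and $\langle W_X\rangle\le\sum_ig_i=Z_{X''}$. Lemma 4 gives $X'\prec X\prec X''$. ∎

Write $Z_0=Z_{X_0}$ and $Z_1=Z_{X_1}$. The condition $X_0\prec\prec X_1$ means $Z_0<Z_1$. Thus $c_\lambda=Z_0^{1-\lambda}Z_1^\lambda$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$, with inverse

$$
\ell(c)=\frac{\log c-\log Z_0}{\log Z_1-\log Z_0}.
$$

**Lemma 6.** *For every state $X$,*

$$
\tilde S_-(X)=\ell(\min W_X),\qquad \tilde S_+(X)=\ell(\langle W_X\rangle).
$$

*On $\Gamma$ both equal $S(X)=\ell(Z_X)$. The function $\log Z_X$ is an entropy function, and on $\Gamma$ every entropy function is an increasing affine function of it.*

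*Proof.* The two relations in (1) are equivalent to $c_\lambda\prec W_X$ and $W_X\prec c_\lambda$. This includes $\lambda\notin[0,1]$: moving a term across $\prec$ multiplies both sides by a positive constant, which is a reversible step by Lemma 4(a). By Lemma 4(b) and (c), the relations hold exactly when $\lambda\le\ell(\min W_X)$ and $\lambda\ge\ell(\langle W_X\rangle)$, respectively. This proves the formulas.

By (B1) and the ordering of constants, $\log Z_X$ is an entropy function. Let $S'$ be any entropy function, let $X\in\Gamma$, and put $\lambda=\ell(Z_X)$. Then $X\sim((1-\lambda)X_0,\lambda X_1)$. The scale factors on the two sides have equal sums, also after a negative term has been moved. Therefore

$$
S'(X)=S'(X_0)+[S'(X_1)-S'(X_0)]\,\ell(Z_X),
$$

and the bracket is positive because $X_0\prec\prec X_1$. ∎

*Proof of Proposition 1.* For $g_i=1$,

$$
\langle\log W_\rho\rangle=H(\rho),\qquad \min W_\rho=1/\|\rho\|_\infty,\qquad \langle W_\rho\rangle=\operatorname{rank}\rho .
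$$

On flat states $W_\rho=Z_\rho$, so $\log Z_\rho=H(\rho)$. Lemmas 5 and 6 give the claim with $a=1/\log(Z_1/Z_0)$ and $b=-a\log Z_0$. Here $Z_0$ and $Z_1$ are the ranks of the reference states. ∎

## Appendix C: Systems in contact with reservoirs

*Proof of Proposition 2.* For $g_i=e^{-\beta E_i}$, the thermal state has eigenvalues $g_i/Z_\tau$. Hence $\min\{\nu:\rho\le\nu\tau\}=Z_\tau/\min W_\rho$ and $\operatorname{tr}\Pi_\rho\tau=\langle W_\rho\rangle/Z_\tau$. The definitions (2) become

$$
-\beta F=\langle\ln W_\rho\rangle,\qquad-\beta F_{\max}=\ln\min W_\rho,\qquad-\beta F_{\min}=\ln\langle W_\rho\rangle .
$$

Lemmas 5 and 6 give the claim with $a=\beta/\ln(Z_1/Z_0)$ and $b=-\ln Z_0/\ln(Z_1/Z_0)$. ∎

The same two lemmas apply to the weights in the last two rows of Table I. In equilibrium they give the logarithm of the grand canonical partition function, which is $-\beta\Omega$, and that of the angular momentum partition function. The non-equilibrium entries in those rows are the names given in [1] to the quantities (1), up to normalisation, and Lemma 6 evaluates them.

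## Appendix D: Adiabatic processes and majorization

The choice of $\prec_{\mathrm M}$ is motivated in [1] by the following equivalence. It is not used above, but Lemma 3 gives a short proof of its "if" direction.

**Lemma 7.** *Let $\rho,\sigma$ be states on $\mathbb C^d$. Then $\rho\prec_{\mathrm M}\sigma$ if and only if there are a flat ancilla state $\chi$ and a unitary $U$ such that $\omega=U(\rho\otimes\chi)U^\dagger$ has marginals $\sigma$ and $\chi$.*

*Proof.* Suppose that $U$ and $\chi=\Pi/n$ exist, where $\Pi$ is a projector of rank $n$. The second marginal forces $\omega$ to be supported in the range of $\mathbb 1\otimes\Pi$. For $s\ge0$, let $P$ project onto the eigenvectors of $\sigma$ with eigenvalue above $s$. Then

$$
A_\sigma(s)=\operatorname{tr}P(\sigma-s)=\operatorname{tr}\big[(P\otimes\Pi)(\omega-s/n)\big]\le\operatorname{tr}(\omega-s/n)_+=A_\rho(s).
$$

The last step holds because the non-zero eigenvalues of $\omega$ are the non-zero $p_i/n$, each repeated $n$ times. Lemma 3 gives $\rho\prec_{\mathrm M}\sigma$.

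The converse is the standard dephasing construction (see, e.g., [15]). Horn's theorem [16] states that if a real vector $p$ majorizes $q$, then some Hermitian matrix has spectrum $p$ and diagonal $q$. So, in an eigenbasis of $\sigma$, there is a unitary $Q$ for which $Q\rho Q^\dagger$ has the same diagonal as $\sigma$. Take

$$
\chi=\mathbb 1/d,\qquad D=\operatorname{diag}\big(e^{2\pi\mathrm i m/d}\big)_{m=1}^d,\qquad U=\sum_{j=1}^dD^jQ\otimes|j\rangle\langle j| .
$$

The ancilla marginal remains $\chi$. On the system, the average over $j$ removes the off-diagonal entries of $Q\rho Q^\dagger$ and leaves $\sigma$. ∎
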